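\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\epsilon}

\title{Functional Regularization Without Learning the Regularizer:\\
Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised tasks reduce the need for labels by ruling out poor representations. Garg and Liang formalized this as functional regularization. Their unlabeled sample bounds are linear in $D+\lambda$, where $D$ and $\lambda$ are the metric entropies of the regularization functions (e.g., decoders) and of the representations. This is enough data to learn the decoder, although the decoder is then discarded. We show that polynomially less can suffice. If the auxiliary task has Helly number at most $k$ and little noise, then $D$ can be replaced by $D^{1-1/k}\lambda^{1/k}$. Lipschitz, monotone and lookup-table decoders all have $k=2$. Our bound extends to every noise level, to infinite classes and to unlabeled data from another domain, and up to constants it is never worse than the earlier one. For every $k$ we prove a lower bound against all learners. It matches up to constants at low and high noise, and up to one logarithm in between. In two examples, an auto-encoder and a masked prediction task, the exponent of the accuracy parameter in the unlabeled sample bound is halved.
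\end{abstract}

\section{Introduction}

Many representation learning methods train an encoder together with a second function, such as a decoder, on an auxiliary task that needs no labels. The encoder is kept for the target task and the second function is thrown away. Garg and Liang~\cite{GL} explain the benefit by treating the second function as a learnable regularizer. Unlabeled data prunes the representations that do poorly on the auxiliary task, and labels are needed only to search among the rest.

Their analysis charges a high price for the pruning. Let $D$ and $\lambda$ be the metric entropies of the regularization functions and of the representations. Pruning to accuracy $\eps_0$ costs order $(D+\lambda)/\eps_0^2$ unlabeled examples, or $(D+\lambda)/\eps_0$ for finite realizable classes. For a flexible decoder, $D$ is much larger than $\lambda$. This leaves open the questions \textit{``Must we pay for learning a function that we will discard? How much unlabeled data does pruning really take?''}

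We answer these questions in terms of one more parameter, the Helly number $k\le\infty$ of the auxiliary task. Informally, whenever no decoder fits a set of examples, some $k$ of them already show this. Let $\eps_r$ bound the regularization loss of the target representation, and put $\rho=\eps_r/\eps_0$. Our main result is that
\[
O\!\left(\frac{\lambda+D^{1-1/k}\lambda^{1/k}+\rho^{1/(k-1)}D+\rho(D+\lambda)}{\eps_0}\right)
\]
unlabeled examples give the same pruning as in~\cite{GL}, and hence the same saving of labels. The learning rule is theirs, with a tighter threshold. For $k=2$ and little noise, the cost of the decoder falls from $D$ to $\sqrt{D\lambda}$.

We also show that this is the right answer in the worst case, apart from a logarithm in one range of $\rho$. With fewer examples, no learner saves more than a constant factor of labels, even if the auxiliary task singles out the target representation. In particular, the dependence on $D$ cannot be sublinear without a condition on the task and a condition on the noise.

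After reviewing earlier work and the model, we state the bounds in Section~\ref{sec:main} and apply them in Section~\ref{sec:examples}. The proofs are in the appendices.

\section{Related Work}

Balcan and Blum~\cite{BB} analyzed semi-supervised learning as pruning by a fixed compatibility function, and Garg and Liang~\cite{GL} allowed that function to be learned. The model and the split into a pruning step and a supervised step are taken from these papers. Later theory treats particular auxiliary tasks~\cite{LLSZ}, general pre-training pipelines~\cite{GTFJ,DHZM}, and instance-optimal semi-supervised learning~\cite{DP}. The general pre-training bounds pay for the capacity of the whole pre-training model, as those of~\cite{GL} do.

The closest results come from property testing, where checking that a good fit exists can be cheaper than finding one~\cite{KV,BFH}. Beretta, Harms and Koch~\cite{BHK} proved that selecting the $r$ relevant variables of a noiseless Boolean junta on $d$ variables takes $\Theta\big(\eps^{-1}\big(\sqrt{2^r\ln\binom dr}+\ln\binom dr\big)\big)$ samples. Their upper bound is the case of our Theorem~\ref{thm:finite} with coordinate projections and Boolean lookup tables. Like them, we test each representation at high confidence and take a union bound. Chen, Fei and Patel~\cite{CFP}, extending Dolev and Ron~\cite{DR}, showed that $O(n^{1-1/k}/\eps)$ random vertices span an edge of a $k$-uniform hypergraph on $n$ vertices with constant probability, provided every vertex cover has mass at least $\eps$. Fei~\cite{Fei} develops this approach further. Our Lemma~\ref{lem:refute} implies both upper bounds. It uses the entropy of the class in place of the size of the domain, which may be infinite, and it has a sublinear dependence on the logarithm of the inverse failure probability. A Helly number was used to study proper learning in~\cite{BHMZ}. The general tester of~\cite{CFHPS} also uses small certificates, with a bound linear in the size of a compression scheme.

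Our proofs use several known tools. Harris' inequality~\cite{Harris} is the standard way to lower bound the probability that a random set spans no edge, and our Lemma~\ref{lem:scale} is close in spirit to the relation between sensitivity and density of $k$-CNF formulas~\cite{ST}. The lower bound uses the usual information-theoretic argument on the hypercube, a second moment calculation for planted parity constraints, and Poisson moment matching~\cite{VV,WY}. A similar transition from square-root to nearly linear cost is known in tolerant distribution testing~\cite{CJKL}.

\section{Problem Formulation}

We use the notation of~\cite{GL}. The learner receives a set $S$ of $m_l$ i.i.d.\ labeled examples from $\cD$ and a set $U$ of $m_u$ i.i.d.\ unlabeled examples from $\cU_X$. The distribution $\cU_X$ may or may not equal the marginal $\cD_X$. There are three classes: representations $h\in\cH$, predictors $f\in\cF$, and regularization functions $g\in\cG$.

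The prediction loss $\ell_c(f(h(x)),y)$ and the regularization loss $L_r(h,g;x)$ take values in $[0,1]$. Their population and sample averages are $L_c(f,h;\cD)$, $L_c(f,h;S)$, $L_r(h,g;\cU_X)$ and $L_r(h,g;U)$. Put
\[
L_r(h;\cdot)=\inf_{g\in\cG}L_r(h,g;\cdot),\qquad
\cH(t)=\{h\in\cH: L_r(h;\cU_X)\le t\}.
\]
The pruned class $\cH(t)$ is written $\cH_{\cU_X,L_r}(t)$ in~\cite{GL}. For a threshold $\tau$, the learning rule is
\begin{equation}\label{eq:rule}
\min_{f\in\cF,\,h\in\cH}L_c(f,h;S)\quad\text{subject to}\quad L_r(h;U)\le\tau .
\end{equation}
As usual, we assume that this minimum is attained and that the events we consider are measurable. We write $[n]=\{1,\dots,n\}$.

\section{Functional Regularization: A Local Perspective}\label{sec:main}

To discard a representation, it is enough to find evidence that no decoder works with it. Such evidence can be small. If two very different inputs receive almost the same code, then those two inputs rule out every Lipschitz decoder. The following definition measures the size of the evidence.

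\begin{defn}\label{def:local}
Write $L_r=\frac1s\sum_{j=1}^s\ell_j$ with components $\ell_j(h,g;x)\in[0,1]$; one may always take $s=1$. For a fixed $h$, a \emph{constraint} is a triple $(x,j,t)$ with $t\ge0$, and $g$ \emph{satisfies} it if $\ell_j(h,g;x)\le t$. A family of constraints is \emph{satisfiable} if a single $g\in\cG$ satisfies all its members. The auxiliary task is \emph{$k$-local} if, for every $h$, each finite unsatisfiable family has an unsatisfiable subfamily with at most $k$ members.
\end{defn}

Equivalently, the sublevel sets of the components have Helly number at most $k$. The definition does not involve the data distribution. Every task is $\infty$-local.

\subsection{Instantiations of Local Regularization}\label{sec:inst}

Consider reconstructing coordinates $x_j\in[0,1]$ with $\ell_j=|x_j-g_j(h(x))|$ or its square. Let each $g_j$ range independently over a class of $[0,1]$-valued functions. An auto-encoder averages over all coordinates, and masked self-supervision averages over the hidden ones. The following claims hold for any $\cH$ and are proved in Appendix~\ref{app:inst}.

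\paragraph{Lipschitz Decoders.} The class of all Lipschitz functions with a given constant, on any metric space of codes, gives a $2$-local task.

\paragraph{Lookup Tables and Monotone Decoders.} The class of all functions on a codebook gives a $2$-local task, and so does the class of monotone functions on a partial order. This remains true for Boolean decoders.

\paragraph{Convex Decoders.} The class of convex functions on a convex subset of $\mathbb R^r$ gives an $(r+2)$-local task.

\subsection{Sample Complexity Analysis}

We begin with the case in which the improvement is easiest to read. We then give the general bound and the lower bound. All three theorems are proved in Appendix~\ref{app:bounds}.

\paragraph{Realizable, Finite Hypothesis Classes.} Here we use~\eqref{eq:rule} with $\tau=0$.

\begin{thm}\label{thm:finite}
Let the classes be finite and the task $k$-local, with $2\le k<\infty$. Assume $L_c(f^*,h^*;\cD)=L_r(h^*,g^*;\cU_X)=0$ for some $(f^*,g^*,h^*)\in\cF\times\cG\times\cH$. Given $\eps_0,\eps_1,\delta\in(0,1)$, put $\lambda=\ln|\cH|+\ln\frac4\delta$, and let
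\[
m_u\ge\frac{22}{\eps_0}\max\Big\{\lambda,\ (\ln|\cG|)^{1-1/k}\lambda^{1/k}\Big\},\qquad
m_l\ge\frac1{\eps_1}\Big[\ln|\cF|+\ln|\cH(\eps_0)|+\ln\frac2\delta\Big].
\]
Then, except with probability $\delta$, every pair with $L_c(f,h;S)=L_r(h;U)=0$ has $L_c(f,h;\cD)\le\eps_1$.
\end{thm}

The rule, the labeled bound and the conclusion agree with Theorem~1 of~\cite{GL}. The only change is in $m_u$, where $\ln|\cG|$ is replaced by a weighted geometric mean of $\ln|\cG|$ and $\lambda$. When the decoder class dominates, this saves a factor of order $(\ln|\cG|/\lambda)^{1/k}$.

\paragraph{Unrealizable, Infinite Hypothesis Classes.}
Equip each class with a metric, and assume that $\ell_c$ and the components $\ell_j$ are $L$-Lipschitz in each of $f,g,h$, uniformly in the remaining arguments. For $s=1$ this is the assumption of~\cite{GL}. Let $\cN_{\mathcal C}(\eta)$ be the $\eta$-covering number of a class $\mathcal C$. With $\rho=\eps_r/\eps_0$, define
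\begin{align*}
\Psi_k(D,\lambda)&=\frac1{\eps_0}\Big[\lambda+D^{1-1/k}\lambda^{1/k}+\rho^{1/(k-1)}D+\rho(D+\lambda)\Big]\qquad(2\le k<\infty),\\
\Psi_\infty(D,\lambda)&=\frac1{\eps_0}(1+\rho)(D+\lambda).
\end{align*}

\begin{thm}\label{thm:main}
Let the task be $k$-local, with $2\le k\le\infty$. Assume $L_c(f^*,h^*;\cD)\le\eps_c\le1$ and $L_r(h^*,g^*;\cU_X)\le\eps_r\le1$ for some $(f^*,g^*,h^*)\in\cF\times\cG\times\cH$. Given $\eps_0,\eps_1\in(0,\frac12)$ and $\delta\in(0,1)$, put
\[
\Delta=\ln\frac8\delta,\qquad D=\ln\cN_\cG\Big(\frac{\eps_0}{4L}\Big),\qquad
\lambda=\ln\cN_\cH\Big(\frac{\eps_0}{4L}\Big)+\Delta .
\]
For an absolute constant $C$, independent of $k$, let
\begin{align}
m_u&\ge C\,\Psi_k(D,\lambda),\label{eq:mu}\\
m_l&\ge C\,\frac{\eps_c+\eps_1}{\eps_1^2}\Big[\ln\cN_\cF\Big(\frac{\eps_1}{8L}\Big)+\ln\cN_{\cH(\eps_r+2\eps_0)}\Big(\frac{\eps_1}{8L}\Big)+\Delta\Big],\label{eq:ml}
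\end{align}
and set $\tau=\eps_r+\sqrt{2\eps_r\Delta/m_u}+\Delta/m_u$. Then, except with probability $\delta$, problem~\eqref{eq:rule} is feasible and every solution has $L_c(f,h;\cD)\le L_c(f^*,h^*;\cD)+\eps_1$.
\end{thm}

Since $\cU_X$ is arbitrary, this covers the settings of both Theorem~2 and Theorem~3 of~\cite{GL}, with the same pruned class.\footnote{The radius $\eps_1/8L$ in~\eqref{eq:ml} is half the radius written in~\cite{GL}. This amounts to rescaling $\eps_1$ by a constant.} The inequalities $D^{1-1/k}\lambda^{1/k}\le D+\lambda$ and $\rho^{1/(k-1)}\le1+\rho$ give
\begin{equation}\label{eq:compare}
\Psi_k\le3\Psi_\infty=3(\eps_r+\eps_0)\,\frac{D+\lambda}{\eps_0^2}.
\end{equation}
So~\eqref{eq:mu} is never worse than their bound, up to a constant. The factors $\eps_r+\eps_0$ and $\eps_c+\eps_1$ come from a routine use of Bernstein's inequality, and we claim no novelty for them. The new part is finite $k$. Once $\rho\le(\lambda/D)^{1-1/k}\le1$, the bound is $O(D^{1-1/k}\lambda^{1/k}/\eps_0)$, as in the noiseless case.

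The idea of the proof is short. If a small sample had a fair chance of containing no evidence against a poor representation, then by locality and positive correlation a large sample would also contain none, with a probability that is not too small. The ordinary union bound forbids this for the large sample.

\paragraph{Lower Bound for All Learners.}
The next theorem applies to any learner, including randomized and improper ones.

\begin{thm}\label{thm:lower}
For every $2\le k\le\infty$ there is $c_k>0$ with the following property. Let $n$ be an integer, let $n,D\ge1/c_k$, and let $\eps_0,\eps_1\in(0,c_k]$ and $\eps_r,\eps_c\in[0,c_k]$. Put
\[
\Lambda=\begin{cases}\ln(e+D/n)&\text{if $k<\infty$ and $(n/D)^{1-1/k}<\rho<6$},\\1&\text{otherwise.}\end{cases}
\]
There is a $k$-local problem with binary labels, zero-one losses, $|\cF|=1$, $|\cH|=2^n$ and $\ln|\cG|\le D$ for which the following holds. If
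\[
m_u+m_l\le\frac{c_k\Psi_k(D,n)}{\Lambda}\qquad\text{and}\qquad m_l\le\frac{(\eps_c+\eps_1)\,n}{512\,\eps_1^2},
\]
then for every learner there is a distribution $\cD$, with $\cU_X=\cD_X$, such that
\begin{itemize}
\item the assumptions of Theorem~\ref{thm:main} hold and $\cH(\eps_r+2\eps_0)=\{h^*\}$, and
\item the learner's error exceeds $\eps_c+\eps_1$ with probability at least $1/10$.
\end{itemize}
If $\cU_X$ may differ from $\cD_X$, then $m_u+m_l$ can be replaced by $m_u$.
\end{thm}

On these instances, at constant confidence, Theorem~\ref{thm:main} needs $O((\eps_c+\eps_1)/\eps_1^2)$ labels once $m_u$ is of order $\Psi_k(D,n)$. Below $c_k\Psi_k(D,n)/\Lambda$, every learner needs order $n$ times as many, which is the cost of ignoring the auxiliary task. The sum $m_u+m_l$ appears because, within one domain, a labeled example also serves as an unlabeled one.

\subsection{Discussions}

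\paragraph{Why is a tighter threshold needed?}
The threshold in~\cite{GL} is $\eps_r+\eps_0$, which suits an analysis by uniform convergence. At our sample sizes, $L_r(h;U)$ need not be near $L_r(h;\cU_X)$. Let $h(x)$ be uniform on $q$ codewords, let the masked coordinate be an independent fair bit, and use Boolean lookup tables, so that $D=q\ln2$. Then $L_r(h;\cU_X)=1/2$. A table that memorizes first occurrences errs only on repeated codewords, so $\E L_r(h;U)\le m_u/2q$. This useless representation passes the threshold $\eps_0$ with probability at least $1/2$ whenever $m_u\le\eps_0q$. The smaller threshold lets a few conflicts reject it.

\paragraph{When is a sublinear dependence on $D$ impossible?}
Theorem~\ref{thm:lower} gives two cases. For $k=\infty$, the order $(D+\lambda)/\eps_0$ in Theorem~1 of~\cite{GL} is optimal. For $\rho\ge6$, order $\eps_r(D+\lambda)/\eps_0^2$ is necessary even when $k=2$. These are worst-case statements, and a particular task may be easier.

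\section{Applying the Bounds to Concrete Examples}\label{sec:examples}

In both examples, the code dimension $r$ and the confidence $\delta$ are constants. Each decoder coordinate is an arbitrary function $[-1,1]^r\to[0,1]$ that is $1$-Lipschitz for $\|\cdot\|_\infty$, so $k=2$. The class $\cF$ and the prediction loss are arbitrary, subject to $L=1$. Appendix~\ref{app:examples} gives the metrics and the calculations.

\subsection{An Example with an Auto-encoder}

\paragraph{Hypothesis Classes.} Inputs lie in $[0,1]^d$. The encoder is $h_W(x)=Wx$, where the $r$ rows of $W$ have $\ell_1$ norm at most $1$. The regularization loss is $\frac1d\|x-g(h(x))\|_1$.

\paragraph{Data Property.} The inputs lie near a Lipschitz surface parameterized by the target code, in the sense that $\eps_r\le\eps_0^{r/2+1}$.

\paragraph{Sample Complexity.} Theorem~2 of~\cite{GL} asks for order $d\,\eps_0^{-(r+2)}$ unlabeled examples. Theorem~\ref{thm:main} reaches the same pruned class with
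\[
m_u=O\Big(d\,\eps_0^{-(r+2)/2}\sqrt{\ln(1/\eps_0)}\Big).
\]

\subsection{An Example with Masked Self-supervision}

\paragraph{Hypothesis Classes.} The coordinate $x_1$ is masked. A representation $h_A(x)=x_A$ selects a set $A\subseteq\{2,\dots,d\}$ of size $r$. The regularization loss is $|x_1-g(x_A)|$.

\paragraph{Data Property.} The coordinates $x_2,\dots,x_d\in[0,1]$ are independent. The target representation is $h_{A^*}$, and $x_1=g^*(x_{A^*})$ for some $g^*\in\cG$. Resampling any one coordinate in $A^*$ changes $g^*(x_{A^*})$ by more than $4\eps_0$ in expected absolute value.

\paragraph{Sample Complexity.} Here $\cH(2\eps_0)=\{h_{A^*}\}$, so the term $\ln\binom{d-1}r$ leaves the labeled bound. In~\cite{GL} this takes order $\eps_0^{-(r+2)}+\eps_0^{-2}\ln d$ unlabeled examples. Theorem~\ref{thm:main} needs
\[
m_u=O\Big(\eps_0^{-(r+2)/2}\sqrt{\ln d}+\eps_0^{-1}\ln d\Big).
\]
For $r\ge3$ and fixed $d$, this is $o(\eps_0^{-r})$. The representation is therefore identified while almost all cells of an $\eps_0$-grid on the decoder's domain are still empty.

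\section{Conclusion}

Pruning a class of representations can take polynomially less unlabeled data than learning the regularization function. We have determined the worst-case cost for each Helly number, up to constants at low and high noise. At intermediate noise a factor $\ln(e+D/\lambda)$ remains between our bounds, and we do not know which side is tight. The constant in the lower bound also depends on $k$. Our results are statistical, and the cost of solving~\eqref{eq:rule} is a separate question.

\section*{Broader Impact}

This work consists of mathematical results and involves no data or experiments. It may help in judging how much unlabeled data an auxiliary task calls for.

\clearpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Instantiations of Local Regularization}\label{app:inst}

In Section~\ref{sec:inst}, constraints with different indices $j$ concern different functions $g_j$, so we may treat one scalar function $g$. Each constraint either is unsatisfiable by itself or has the form $g(\phi_i)\in[a_i,b_i]\subseteq[0,1]$, where $\phi_i$ is the code of its input.

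\paragraph{Lipschitz Decoders, Lookup Tables and Monotone Decoders.}
Each class consists of the $[0,1]$-valued functions with $g(\phi)-g(\phi')\le\omega(\phi,\phi')$ for all $\phi,\phi'$. Here $\omega$ is, respectively, a multiple of the metric, $\mathbf 1[\phi\ne\phi']$, or $\mathbf 1[\phi\not\preceq\phi']$. In each case $\omega$ is nonnegative, vanishes on the diagonal and obeys the triangle inequality. If every two constraints are satisfiable, then $a_i\le b_l+\omega(\phi_i,\phi_l)$ for all $i,l$. McShane's formula~\cite{McShane}
\[
g(\phi)=\min\Big\{1,\ \min_l\big(b_l+\omega(\phi,\phi_l)\big)\Big\}
\]
then defines a member of the class with $a_i\le g(\phi_i)\le b_i$ for all $i$. For Boolean decoders we can take $a_i,b_i\in\{0,1\}$, and this $g$ is Boolean.

\paragraph{Convex Decoders.}
Let $b(\phi)=\min(\{1\}\cup\{b_l:\phi_l=\phi\})$, and let $g$ be the convex envelope of $b$. It takes values in $[0,1]$ and meets all the upper constraints. If the family is unsatisfiable, then $g(\phi_i)<a_i$ for some $i$. By Carath\'eodory's theorem for convex envelopes, $\phi_i$ is a convex combination of at most $r+1$ points whose $b$-values have weighted average below $a_i$. The at most $r+1$ constraints that determine these values, together with constraint $i$, are unsatisfiable.

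\section{Sample Complexity Bounds}\label{app:bounds}

Let $\hat\mu$ be the average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. We use the Bernstein and Chernoff bounds
\begin{align}
\Prob\big[\hat\mu>\mu+\sqrt{2\mu t/m}+t/m\big]&\le e^{-t},\label{eq:up}\\
\Prob[\hat\mu\le a]&\le\exp\Big(-\frac{mb^2}{2(a+b)}\Big)\quad\text{if }\mu\ge a+b,\ a\ge0,\ b>0.\label{eq:low}
\end{align}
We also use the Harris--FKG inequality for Poisson processes~\cite[Theorem 20.4]{LP}. It says that if events $E_1,\dots,E_M$ are each preserved under deleting points, then $\Prob[\bigcap_iE_i]\ge\prod_i\Prob[E_i]$.

\subsection{Refuting a Single Representation}

In this subsection, a constraint is any condition on $g\in\cG$. Fix a set of constraints in which every finite unsatisfiable family has an unsatisfiable subfamily of size at most $k<\infty$, and fix a distribution on this set. Let $\Pi_u$ consist of a Poisson number, with mean $u$, of independent draws. Put
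\[
I(u)=-\ln\Prob[\Pi_u\text{ is satisfiable}].
\]
This is finite because the empty family is satisfiable.

\begin{lem}\label{lem:scale}
For every $u>0$ and every integer $N\ge1$, we have $I(Nu)\le(eN)^kI(u)$.
\end{lem}
\begin{proof}
Give each point of $\Pi_{Nu}$ an independent uniform color in $[kN]$. For a set $T$ of $k$ colors, let $E_T$ be the event that the points with colors in $T$ are satisfiable. These points are distributed as $\Pi_u$, so $\Prob[E_T]=e^{-I(u)}$. Any $k$ points use at most $k$ colors, so $\Pi_{Nu}$ is satisfiable if all the events $E_T$ hold. The colored points form a Poisson process, and each $E_T$ is preserved under deleting points. The Harris--FKG inequality gives $I(Nu)\le\binom{kN}kI(u)\le(eN)^kI(u)$.
\end{proof}

\begin{lem}\label{lem:refute}
Suppose $I(u)\ge\gamma u-D$ for all $u>0$, where $\gamma>0$ and $D\ge0$. Then $m$ independent constraints are satisfiable with probability at most
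\[
2\exp\big(-v\min\{1,v/D\}^{k-1}\big),\qquad v=\gamma m/22,
\]
where $v/0=\infty$.
\end{lem}
\begin{proof}
Call this probability $p_m$. It is nonincreasing in $m$, and by Markov's inequality $\Pi_{m/2}$ has at most $m$ points with probability at least $1/2$. Hence $p_m\le2e^{-I(m/2)}$.

Put $A=\gamma m/2=11v$. If $A\ge2D$, then $I(m/2)\ge A-D\ge v$. Otherwise take $N=\lceil2D/A\rceil\le4D/A$. Since $4e<11$, Lemma~\ref{lem:scale} gives
\[
I(m/2)\ge\frac{NA-D}{(eN)^k}\ge D\Big(\frac A{4eD}\Big)^k\ge v\Big(\frac vD\Big)^{k-1}.\qedhere
\]
\end{proof}

\subsection{Realizable, Finite Hypothesis Classes}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $h\notin\cH(\eps_0)$, and regard $x\sim\cU_X$ as the condition $L_r(h,g;x)=0$. This is the conjunction of the constraints $(x,j,0)$ over $j\in[s]$. By locality, an unsatisfiable family of such conditions has an unsatisfiable subfamily of size at most $k$.

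The loss is at most $1$, so each $g$ violates a random condition with probability at least $\eps_0$. A union bound gives $I(u)\ge\eps_0u-\ln|\cG|$. By Lemma~\ref{lem:refute} and the choice of $m_u$,
\[
\Prob[L_r(h;U)=0]\le2e^{-\lambda}=\frac{\delta}{2|\cH|}.
\]
So, except with probability $\delta/2$, every $h$ with $L_r(h;U)=0$ lies in $\cH(\eps_0)$. Finally, the probability that some pair in $\cF\times\cH(\eps_0)$ with $L_c(f,h;\cD)>\eps_1$ has $L_c(f,h;S)=0$ is at most $|\cF||\cH(\eps_0)|e^{-\eps_1m_l}\le\delta/2$.
\end{proof}

\subsection{Unrealizable, Infinite Hypothesis Classes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=8000$ and write $m=m_u$. By~\eqref{eq:up}, $L_r(h^*;U)\le L_r(h^*,g^*;U)\le\tau$ except with probability $\delta/8$.

Fix smallest $\frac{\eps_0}{4L}$-covers of $\cH$ and $\cG$. Call a center $h'$ \emph{bad} if $L_r(h';\cU_X)\ge\eps_r+\frac74\eps_0$. Every $h\notin\cH(\eps_r+2\eps_0)$ lies in the ball of a bad center. Let $B_{h'}$ be the event that some $h$ in the ball of $h'$ has $L_r(h;U)\le\tau$. We claim that
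\begin{equation}\label{eq:claim}
\Prob[B_{h'}]\le2e^{-\lambda}\qquad\text{for every bad center }h'.
\end{equation}

\emph{Case 1: $k<\infty$ and $\rho\le1/176$.}
Attach to each $x_i\in U$ an independent uniform $j_i\in[s]$ and an independent uniform $t_i\in[0,2]$. Consider the i.i.d.\ constraints
\begin{equation}\label{eq:constraints}
\ell_{j_i}(h',g;x_i)\le t_i+\eps_0/4 .
\end{equation}
We bound the probability that they are satisfiable from both sides.

For the lower bound, condition on $U$, and take any $h$ in the ball of $h'$ and any $g\in\cG$. Then $g$ satisfies the $i$th constraint whenever $\ell_{j_i}(h,g;x_i)\le t_i$. These events are independent and have probabilities
\[
1-\tfrac12L_r(h,g;x_i)\ge2^{-L_r(h,g;x_i)},
\]
because $1-y/2\ge2^{-y}$ on $[0,1]$. Multiply over $i$ and take the supremum over $g$. The constraints are thus satisfiable with conditional probability at least $2^{-mL_r(h;U)}$. Therefore
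\begin{equation}\label{eq:transfer}
\Prob[\eqref{eq:constraints}\text{ is satisfiable}]\ge2^{-\tau m}\,\Prob[B_{h'}].
\end{equation}

For the upper bound, suppose $g$ satisfies a family of constraints of the form~\eqref{eq:constraints}. Then its center $g'$ satisfies them with $\eps_0/2$ in place of $\eps_0/4$. A fixed $g'$ violates one random relaxed constraint with probability
\[
\tfrac12\,\E\big(\ell_j(h',g';x)-\eps_0/2\big)_+\ge\tfrac12\big(L_r(h',g';\cU_X)-\eps_0/2\big)\ge\eps_0/2 .
\]
A union bound over the $e^D$ centers gives $I(u)\ge\eps_0u/2-D$. By Lemma~\ref{lem:refute}, the left side of~\eqref{eq:transfer} is at most $2e^{-K}$, where
\[
K=v\min\{1,v/D\}^{k-1},\qquad v=\eps_0m/44\ge176\,\eps_0\Psi_k(D,\lambda).
\]
From $v\ge176\max\{\lambda,D^{1-1/k}\lambda^{1/k}\}$ we get $K\ge6\lambda$. From $v\ge176\rho^{1/(k-1)}D$ and $176\rho\le1$ we get $K\ge176\rho v=4\eps_rm$. Also $\tau m\le2\eps_rm+2\Delta\le2\eps_rm+2\lambda$. Hence $K\ge2\eps_rm+3\lambda\ge\tau m+\lambda$, and~\eqref{eq:transfer} gives~\eqref{eq:claim}.

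\emph{Case 2: $k=\infty$ or $\rho>1/176$.}
Now~\eqref{eq:mu} gives $m\ge45(1+\rho)(D+\lambda)/\eps_0$, and so $\tau<\eps_r+\eps_0/2$. By~\eqref{eq:low} with $a=\eps_r+\eps_0$ and $b=\eps_0/2$, each center $g'$ has
\[
\Prob[L_r(h',g';U)\le\eps_r+\eps_0]\le\exp\Big(-\frac{m\eps_0}{12(1+\rho)}\Big)\le e^{-D-\lambda}.
\]
If none of these $e^D$ events occurs, every $h$ in the ball of $h'$ has $L_r(h;U)\ge\eps_r+\eps_0/2>\tau$. This proves~\eqref{eq:claim}.

Summing~\eqref{eq:claim} over the bad centers shows that, except with probability $\delta/4$, every feasible $h$ lies in $\cH(\eps_r+2\eps_0)$.

\emph{The labeled sample.}
Let $\mu^*=L_c(f^*,h^*;\cD)$. By~\eqref{eq:up} and~\eqref{eq:ml}, $L_c(f^*,h^*;S)\le\mu^*+\eps_1/4$ except with probability $\delta/8$. Take smallest $\frac{\eps_1}{8L}$-covers of $\cF$ and $\cH(\eps_r+2\eps_0)$. The loss of each pair from these classes is pointwise within $\eps_1/4$ of the loss of its pair of centers.

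By~\eqref{eq:low}, a pair of centers with population loss at least $\mu^*+\frac34\eps_1$ has sample loss at most $\mu^*+\frac12\eps_1$ with probability at most $\exp\big(-m_l\eps_1^2/(32(\eps_c+\eps_1))\big)$. By~\eqref{eq:ml}, this happens to no pair of centers, except with probability $\delta/8$. In that case, every feasible pair with $L_c(f,h;\cD)>\mu^*+\eps_1$ has $L_c(f,h;S)>\mu^*+\eps_1/4$, so it does not solve~\eqref{eq:rule}. The failure probabilities sum to less than $\delta$.
\end{proof}

\subsection{Lower Bound: From Testing to Learning}

Fix the parameters of Theorem~\ref{thm:lower}. From now on, $c_k$ is as small as the argument requires.

A \emph{base task} consists of finite sets $Z$ and $\cG$ and a loss $\ell:\cG\times Z\to\{0,1\}$. It is $k$-local if every unsatisfiable family of conditions $\ell(g,z)=0$ has an unsatisfiable subfamily of size at most $k$. For a distribution $P$ on $Z$, put $\ell^*(P)=\min_g\E_{z\sim P}\,\ell(g,z)$.

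Call an integer $m$ \emph{hard} for the base task if there are random distributions $P_0,P_1$ on $Z$ such that
\begin{enumerate}
\item[(i)] $\Prob[\ell^*(P_0)>\eps_r]\le1/50$;
\item[(ii)] $\Prob[\ell^*(P_1)\le\eps_r+2\eps_0]\le2^{-n}/50$;
\item[(iii)] $\KL\big(\E P_0^{\otimes m}\,\big\|\,\E P_1^{\otimes m}\big)\le n/16$.
\end{enumerate}

\begin{lem}\label{lem:reduce}
If $m$ is hard for a $k$-local base task with $\ln|\cG|\le D$, then Theorem~\ref{thm:lower} holds with its first sample size condition replaced by $m_u+m_l<m$, or by $m_u<m$ for different domains.
\end{lem}
\begin{proof}
An input is $x=(w,z)$, where $w\in\{0,\dots,n\}$ and $z=(z_\sigma)_{\sigma\in\{0,1\}^n}$ has entries in $Z$. Set $\sigma_0=0$, and define
\[
h_\sigma(x)=(\sigma_w,z_\sigma),\qquad f(h_\sigma(x))=\sigma_w,\qquad L_r(h_\sigma,g;x)=\ell(g,z_\sigma).
\]
This problem is $k$-local, and the Lipschitz assumption holds with discrete metrics and $L=1$.

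Choose an instance at random as follows. Draw $\sigma^*$ uniformly, and let $h^*=h_{\sigma^*}$. Draw the law of $z_{\sigma^*}$ as $P_0$, and the laws of the other entries as independent copies of $P_1$. Given these laws, the entries of $z$ and the pair $(w,y)$ are independent. Put $p=8\eps_1+2\eps_c$ and $\gamma=8\eps_1/p$. With probability $1-p$, set $(w,y)=(0,0)$. Otherwise $w$ is uniform in $[n]$, and $y=\sigma^*_w$ with probability $(1+\gamma)/2$.

The error of $f\circ h^*$ is $p(1-\gamma)/2=\eps_c$. By (i) and (ii), the instance has the first property in Theorem~\ref{thm:lower} except with probability $2/50$.

Let $\hat y$ be the learner's classifier, draw a fresh $z$, and put $\hat\sigma_i=\hat y(i,z)$. Then $\hat\sigma$ is computed from at most $m$ copies of $z$, from $m_l$ copies of $(w,y)$, and from independent randomness. Mutual information is at most the average divergence from any fixed reference law. As the reference, give the $m$ copies of every entry of $z$ the law $\E P_1^{\otimes m}$, independently, and make $y$ a fair bit when $w\ne0$. By (iii) and the bound on $m_l$, the mutual information between $\sigma^*$ and $\hat\sigma$ is at most
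\[
\frac n{16}+m_l\,p\gamma^2\le\frac n{16}+\frac{32\,m_l\,\eps_1^2}{\eps_c+\eps_1}\le\frac n8 .
\]
Let $e_i=\Prob[\hat\sigma_i\ne\sigma_i^*]$. The bits of $\sigma^*$ are independent, so the inequalities of Fano and Pinsker bound the same information below by $\sum_i2(\frac12-e_i)^2$. Hence the average of the $e_i$ is at least $1/4$.

The variable $\xi=\frac1n\sum_i\Prob_z[\hat y(i,z)\ne\sigma^*_i]$ lies in $[0,1]$ and has mean at least $1/4$. So $\xi>1/8$ with probability at least $1/7$. The error of $\hat y$ is at least $\eps_c+p\gamma\xi=\eps_c+8\eps_1\xi$. Since $\frac17-\frac2{50}>\frac1{10}$, some instance has both required properties.

For different domains, make $z$ constant under $\cD$. Only the $m_u$ unlabeled copies of $z$ are then informative.
\end{proof}

We need one more lemma, which is a form of the moment matching method of~\cite{VV,WY}. For a signed measure $\nu$, let $|\nu|$ be its variation and $\|\nu\|$ the total mass of $|\nu|$. Let $\Poi(\nu)$ be the signed mixture of Poisson laws with mean distributed according to $\nu$. For vector means, the Poisson coordinates are independent. Write $\delta_a$ for a point mass.

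\begin{lem}\label{lem:match}
Let $J\ge2$ be an integer, let $0<\theta\le\frac1{12J}$, and put $\alpha=\frac12(\delta_\theta-\delta_0)$. There is a finitely supported signed measure $\beta$ on $[0,J/12]$ with
\[
\|\beta\|\le108J\theta,\qquad\int a\,d|\beta|(a)\le\frac{9\theta}2,\qquad\|\Poi(\alpha-\beta)\|\le(1+\|\beta\|)2^{-J}.
\]
\end{lem}
\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $J$, moved affinely to the interval $[\frac1{12J},\frac J{12}]$. Let $u_0<\dots<u_J$ be the points of this interval where $T$ alternates between $\pm1$. Let $w_i$ be the Lagrange weights for evaluating a polynomial of degree at most $J$ at $\theta$ from these nodes. Since $\theta\le u_0$, the weights alternate in sign. Using $T_J(y)\le(y+\sqrt{y^2-1})^J$ for the standard Chebyshev polynomial at $y=\frac{J^2+1}{J^2-1}$, we get
\[
\sum_i|w_i|=|T(\theta)|\le|T(0)|\le\Big(\frac{J+1}{J-1}\Big)^J\le9 .
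\]
Define $\beta=\frac\theta2\sum_i\frac{w_i}{u_i}(\delta_{u_i}-\delta_0)$. The first two bounds follow at once.

Both $\alpha$ and $\beta$ have total mass zero. For $1\le l\le J$, both have $l$th moment $\theta^l/2$. Expanding $e^{-a}a^x/x!$ in powers of $a$ and summing absolute values over $x$ gives
\[
\|\Poi(\alpha-\beta)\|\le\sum_{l>J}\frac{2^l}{l!}\Big|\int a^l\,d(\alpha-\beta)\Big|
\le(1+\|\beta\|)\sum_{l>J}\frac{(J/6)^l}{l!}.
\]
Each term of the last sum is at most $(e/6)^l\le2^{-l}$.
\end{proof}

\subsection{Lower Bound: Hard Auxiliary Tasks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:reduce}, it suffices to find a $k$-local base task with $\ln|\cG|\le D$ and a hard $m=\Omega_k(\Psi_k(D,n)/\Lambda)$. Put $\eps=\eps_r+3\eps_0\le1/2$. We use the inequality $\KL\le\ln(1+\chi^2)$.

\paragraph{Construction 1: independent losses.}
Let $\cG=[M]$, $Z=\{0,1\}^M$ and $\ell(g,z)=z_g$. Under $P_1$, the coordinates are independent with mean $\eps$. To form $P_0$, choose one coordinate uniformly and lower its mean to $\eps_r$. Conditions (i) and (ii) hold surely. By independence of the coordinates, the mixtures in (iii) have
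\[
1+\chi^2=1+\frac{(1+\kappa)^m-1}M,\qquad\kappa=\frac{9\eps_0^2}{\eps(1-\eps)}\le\frac{18\eps_0}{1+\rho}.
\]
For $M=1$, the task is $k$-local for every $k$, and $m=\lfloor n/(16\kappa)\rfloor=\Omega((1+\rho)n/\eps_0)$ is hard. By~\eqref{eq:compare}, this settles the case $D\le A_kn$ for any constant $A_k$. Assume from now on that $D>A_kn$, with $A_k\ge1$ large.

For $k=\infty$, take $M=\lfloor e^D\rfloor$ and $m=\lfloor(\ln M)/\kappa\rfloor=\Omega((1+\rho)D/\eps_0)$. Then $1+\chi^2\le2$, so $m$ is hard. This settles $k=\infty$.

\paragraph{Construction 2: finite $k$ and $\rho\ge6$.}
Let $q=\lfloor D\rfloor$, $\cG=\{\pm1\}^q$ and $Z=([q]^2\times\{\pm1\}^2)\cup\{\bot\}$. The loss at $\bot$ is zero. The loss at $(i,j,a,b)$ is zero exactly when $g_i=a$ and $g_j=b$. An unsatisfiable family must demand both values of one coordinate, so the task is $2$-local.

Put $p=4\eps/3$ and $\gamma=9\eps_0/\eps\le1$. Let $P_1$ give mass $1-p$ to $\bot$ and be uniform elsewhere. Every $g$ then has loss $3p/4=\eps$. To form $P_0$, draw $g^*$ uniformly and multiply the mass of $(i,j,a,b)$ by $1+\gamma ab\,g^*_ig^*_j$. The loss of $g^*$ becomes $p(3-\gamma)/4=\eps_r$. So (i) and (ii) hold surely.

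Let $Y$ be the average of $q$ independent uniform signs, and let $V$ be an independent standard Gaussian. If $mp\gamma^2\le q/4$, then
\[
1+\chi^2=\E(1+p\gamma^2Y^2)^m\le\E e^{qY^2/4}=\E e^{\sqrt{q/2}\,VY}\le\E e^{V^2/4}=\sqrt2 .
\]
Thus $m=\lfloor q\eps/(432\eps_0^2)\rfloor=\Omega((1+\rho)D/\eps_0)$ is hard. This suffices by~\eqref{eq:compare}.

\paragraph{Construction 3: finite $k$ and $\rho<6$.}
Let $q=\lfloor D/\ln k\rfloor$, $\cG=[k]^q$ and $Z=([q]\times[k])\cup\{\bot\}$. Set $\ell(g,\bot)=0$ and $\ell(g,(j,i))=\mathbf 1[g_j=i]$. A family is unsatisfiable exactly when it contains all $k$ points of some block $j$. So the task is $k$-local, and $\ell^*(P)=\sum_j\min_iP(j,i)$.

Put $R=q/n$ and $J=\lceil\log_2(32kR)\rceil$. Choose $A_k$ so large that $R\ge2^{k+5}$ and $7\sqrt R\ge2J$. Define
\[
\theta_1=(16R)^{-1/k},\qquad\theta_2=\frac{\rho^{1/(k-1)}}{2^{22}J},\qquad\theta=\max\{\theta_1,\theta_2\},\qquad
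m=\Big\lfloor\frac{q\theta}{2^{k+6}\eps_0}\Big\rfloor .
\]
Then $\theta\le1$ and $q\theta\ge n\sqrt R/4$. Since $\eps_0\le c_k$, we also have $m\ge q\theta/(2^{k+7}\eps_0)\ge30kq\theta$.

Let $\alpha=\frac12(\delta_\theta-\delta_0)$. If $\theta=\theta_1$, put $\beta=0$. Otherwise $\theta=\theta_2\le\frac1{12J}$, and we take $\beta$ from Lemma~\ref{lem:match}. In both cases $b:=\|\beta\|\le2^{-15}\rho^{1/(k-1)}\le1$. Define measures on $[0,J]^k$ by
\[
\nu_1=\frac{|\alpha|^{\otimes k}+|\alpha|\otimes|\beta|^{\otimes(k-1)}}{1+b^{k-1}},\qquad
\nu_0=\nu_1-\frac{\alpha^{\otimes k}-\alpha\otimes\beta^{\otimes(k-1)}}{1+b^{k-1}} .
\]
We have $0\le\nu_0\le2\nu_1$. Both are probability measures, because $\|\alpha\|=1$ and $\alpha$ has total mass zero.

For a nonnegative array $a=(a_{ji})\in\mathbb R^{q\times k}$ with sum $|a|$, define a distribution $P_a$ on $Z$ as follows. Create an independent Poisson number of copies of each $(j,i)$, with mean $a_{ji}/m$. Output a uniformly chosen copy, or $\bot$ if there is none. For $a\ne0$ this gives $P_a(j,i)=a_{ji}(1-e^{-|a|/m})/|a|$. Hence
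\begin{equation}\label{eq:Pa}
P_a(j,i)\le\frac{a_{ji}}m\quad\text{always},\qquad P_a(j,i)\ge\frac{a_{ji}}{2m}\quad\text{if }|a|\le m .
\end{equation}
Let $P_0$ and $P_1$ be $P_a$ with the rows of $a$ drawn independently from $\nu_0$ and $\nu_1$, respectively.

\emph{Condition (i).}
The measure $(1+b^{k-1})\nu_0$ is a sum of two nonnegative parts. The part $|\alpha|^{\otimes k}-\alpha^{\otimes k}$ is supported on vectors with a zero coordinate. The other part has mass $b^{k-1}$, and on its support the first coordinate is at most $\theta$. By~\eqref{eq:Pa},
\[
\E\,\ell^*(P_0)\le\frac{q\theta b^{k-1}}m\le2^{k+7}\eps_0\cdot2^{-15(k-1)}\rho\le\frac{\eps_r}{64}.
\]
Markov's inequality gives (i). If $\eps_r=0$, then $\ell^*(P_0)=0$ almost surely.

\emph{Condition (ii).}
Under $\nu_1$, a row equals $(\theta,\dots,\theta)$ with probability at least $2^{-k-1}$. By~\eqref{eq:low}, at least $2^{-k-2}q$ rows do so, except with probability $\exp(-2^{-k-4}q)\le4^{-n}$.

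Each coordinate has mean at most $5\theta$, so $m\ge6\,\E|a|$. The row sums are independent and lie in $[0,kJ]$. The Chernoff bound for exceeding six times the mean gives
\[
\Prob[|a|>m]\le2^{-m/(kJ)}\le2^{-30q\theta/J}\le2^{-7n\sqrt R/J}\le4^{-n}.
\]
Outside these two events, \eqref{eq:Pa} gives $\ell^*(P_1)\ge2^{-k-3}q\theta/m\ge8\eps_0>\eps_r+2\eps_0$. Since $2\cdot4^{-n}\le2^{-n}/50$, condition (ii) holds.

\emph{Condition (iii).}
Take independent Poisson counts with means $a_{ji}$, and scatter the copies uniformly into $m$ bins. From each bin, output a uniformly chosen copy, or $\bot$ if the bin is empty. This produces $m$ independent draws from $P_a$, using only the counts. Put $Q_i=\Poi(\nu_i)$. By data processing, the divergence in (iii) is at most $q\,\KL(Q_0\|Q_1)$. Since $|Q_0-Q_1|\le Q_1$ pointwise,
\[
\KL(Q_0\|Q_1)\le\chi^2(Q_0\|Q_1)\le\|Q_0-Q_1\| .
\]
If $\theta=\theta_1$, the right side equals $\|\Poi(\alpha)\|^k=(1-e^{-\theta})^k\le1/(16R)$. Otherwise, replace the $k-1$ factors $\Poi(\alpha)$ by $\Poi(\beta)$ one at a time. All factors have norm at most $1$, so Lemma~\ref{lem:match} bounds the right side by $2(k-1)2^{-J}\le1/(16R)$. Multiplying by $q=nR$ gives (iii).

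Thus $m$ is hard, and
\[
m=\Omega_k\Big(\frac1{\eps_0}\Big[D^{1-1/k}n^{1/k}+\frac{\rho^{1/(k-1)}D}{\ln(e+D/n)}\Big]\Big).
\]
Because $\rho<6$ and $D\ge n$, the remaining terms of $\Psi_k$ satisfy $(1+\rho)n\le7D^{1-1/k}n^{1/k}$ and $\rho D\le6\rho^{1/(k-1)}D$. If $\rho\le(n/D)^{1-1/k}$, then also $\rho^{1/(k-1)}D\le D^{1-1/k}n^{1/k}$, and no logarithm is lost. In every case $m=\Omega_k(\Psi_k(D,n)/\Lambda)$.
\end{proof}

\section{Proofs for the Concrete Examples}\label{app:examples}

For fixed $r$ and small $\eta$, the $1$-Lipschitz functions $[-1,1]^r\to[0,1]$ have metric entropy $\Theta(\eta^{-r})$ at scale $\eta$ in the supremum norm~\cite{KT}.

\subsection{Auto-encoder}

Measure encoders by the largest $\ell_1$ norm of a row, and decoders by the largest supremum norm of a coordinate. Each component $|x_j-g_j(Wx)|$ is then $1$-Lipschitz in both $W$ and $g$. We have $D=\Theta(d\,\eps_0^{-r})$. A volume argument gives $\cN_\cH(\eta)\le(3/\eta)^{rd}$, so $\lambda=O(d\ln(1/\eps_0))$. Since $\rho\le\eps_0^{r/2}\le1$,
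\[
\Psi_2(D,\lambda)\le\frac{2\lambda+\sqrt{D\lambda}+2\rho D}{\eps_0}=O\Big(d\,\eps_0^{-r/2-1}\sqrt{\ln(1/\eps_0)}\Big).
\]

\subsection{Masked Self-supervision}

Use the discrete metric on $\cH$ and the supremum norm on $\cG$. Then $\rho=0$, $D=\Theta(\eps_0^{-r})$ and $\lambda=O(\ln d)$, which gives the stated bound on $m_u$.

It remains to identify the pruned class. Let $A\ne A^*$ and pick $i\in A^*\setminus A$. Obtain $x'$ from $x$ by resampling coordinate $i$ and recomputing $x'_1=g^*(x'_{A^*})$. Then $x'$ has the same law as $x$, and $x'_A=x_A$. For every $g$,
\[
2L_r(h_A,g;\cU_X)=\E|x_1-g(x_A)|+\E|x_1'-g(x_A)|\ge\E|x_1-x_1'|>4\eps_0 .
\]
The quantity $\E|x_1-x_1'|$ does not depend on $g$, so $L_r(h_A;\cU_X)>2\eps_0$. Hence $\cH(2\eps_0)=\{h_{A^*}\}$.

\end{document}
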